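# The price of higher-order guarantees for parameter isolation in continual learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter isolation protects old tasks by confining new updates to a subspace. Orthogonal Gradient Descent (OGD) gives up one dimension per old example, and an update of size $\delta$ then causes forgetting $O(\delta^4)$. Gradient Projection Memory (GPM) gives up one dimension per example and per neuron, and causes no forgetting. We determine what lies between them. In a wide random network with one hidden layer and a standard smooth activation, guaranteeing forgetting $O(\delta^{2k+2})$ on linearly independent inputs costs asymptotically a fraction $1-1/k$ of the dimensions that GPM uses. The lower bound holds for every subspace at almost every choice of weights, and it extends to deep networks. When the input dimension $d$ dominates the width, we also find a sharp capacity threshold for every $k\ge2$: the trainable fraction of the network vanishes at $kd/(k-1)$ examples. In that regime, a method that improves on the exponent $4$ can protect only twice as many examples as GPM.

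## 1 Introduction and motivation

A network trained on a sequence of tasks tends to lose its performance on the earlier ones. *Parameter isolation* counters this *catastrophic forgetting* by choosing a subspace of safe updates and learning the next task inside it. Such a method has two figures of merit: the forgetting it permits and the number of dimensions it gives up.

Lanzillotta et al. (2023) describe these methods through a quadratic model of the old loss. In that model, an update $\Delta$ causes no forgetting exactly when it satisfies their *null-forgetting constraint* $\Delta^\top \mathbf H\Delta=0$, where $\mathbf H$ is the old loss Hessian. They show that OGD and GPM obey the constraint, and they propose the rank of $\mathbf H$ as a rough measure of the capacity already used.

Beyond the quadratic model, the two algorithms are far apart. OGD pays only the rank of $\mathbf H$, but it leaves a fourth-order remainder. GPM has no remainder, but it pays more by a factor of the number of neurons. We ask how far the guarantee can be improved at an intermediate price.

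For $N$ hidden units and input dimension $d$, the answer is in Table 1. Removing the first remainder term already takes half the price of GPM. Every further order has its own exact price.

| Constraint | Forgetting | Dimensions lost per example | Examples that exhaust the network |
|---|---|---|---|
| OGD ($k=1$) | $O(\delta^4)$ | $1$ | at least $Nd$ |
| $k=2$ | $O(\delta^6)$ | $N/2$ | $2d$ |
| $k=3$ | $O(\delta^8)$ | $2N/3$ | $3d/2$ |
| any fixed $k\ge2$ | $O(\delta^{2k+2})$ | $(1-1/k)N$ | $kd/(k-1)$ |
| GPM | $0$ | $N$ | $d$ |

*Table 1: The optimal trade-off to leading order, for Gaussian weights and inputs with $1\ll N\ll d$.*

After fixing notation, we review related work in Section 2. Section 3 extends the null-forgetting constraint to higher orders. Section 4 states the lower bounds and the matching construction. The proofs are in Appendix A.

### 1.1 Preliminaries

Except in Section 4.4, the network is
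$$f_W(x)=\sum_{j=1}^N a_j\,\sigma(w_j^\top x),$$
where $W\in\mathbb R^{N\times d}$ has rows $w_j^\top$ and every $a_j$ is nonzero. The head $a$ is frozen, so there are $P=Nd$ trainable parameters. Training the head too would raise each price below by at most $N$.

We pool the old tasks into examples $(x_i,y_i)$, $i\in[n]$, with loss $\mathcal L(W)=\frac1{2n}\sum_i(f_W(x_i)-y_i)^2$. The *forgetting* caused by an update $\Delta\in\mathbb R^{N\times d}$ is
$$\mathcal E(\Delta)=\mathcal L(W+\Delta)-\mathcal L(W).$$
We write $z_{ij}=w_j^\top x_i$ for the preactivations, $\|\Delta\|$ for the Frobenius norm, and $t_+=\max(t,0)$.

## 2 Related work

**Parameter isolation.** OGD (Farajtabar et al., 2020) keeps updates orthogonal to the old output gradients. GPM (Saha et al., 2021) and Adam-NSCL (Wang et al., 2021) make each layer's update annihilate that layer's old inputs. We use the exact versions, without spectral truncation. Lanzillotta et al. (2024) view local continual learning through Taylor approximations of the loss and derive the optimal objective in the quadratic case. We are not aware of earlier dimension bounds for the higher orders.

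**Invariant subspaces.** Lanzillotta and Hofmann (2026) construct large subspaces that preserve the outputs once each activation is replaced by its tangent, and they bound the activation remainder separately. Our construction cancels that remainder between units, to any prescribed order. Zhang et al. (2026) determine the number of directions needed to protect each ReLU unit individually. Our lower bounds ask only that the network output be protected, so they must account for all cancellations between units.

**Lower bounds in continual learning.** Known obstructions concern computation (Knoblauch et al., 2020), memory (Chen et al., 2022), and proper learning of nonlinear features (Peng and Risteski, 2022). These use worst-case tasks. We bound the trainable dimension on almost every instance, with no restriction on memory or computation.

**Algebraic tools.** For one example and $k=2$, our question is the classical one about isotropic subspaces of a quadratic form. Debarre and Manivel (1998) treat generic forms of higher degree. Our forms are diagonal and vanish on much larger subspaces. We bound these with a linear version of Kneser's addition theorem (Hou et al., 2002; Mirandola and Zémor, 2015). Our Lemma 4 resembles a formula of Crawley-Boevey (1996) for maps from a fixed quiver representation to a generic one. Here the subspaces may be chosen after the generic data are known.

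## 3 The loss geometry beyond second order

We make two assumptions. The first is an exact form of the usual requirement that training ended at a minimum.

**Assumption 1.** The old examples are fitted: $f_W(x_i)=y_i$ for all $i$.

**Assumption 2.** The activation $\sigma$ is real analytic on $\mathbb R$. There are $\beta,\omega>0$ such that, for every $m\ge1$ and some $\kappa_m\neq0$ and $\nu_m\in\mathbb R$,
$$\sigma^{(m)}(-t)\sim\kappa_m\,t^{\nu_m}e^{-\beta t^{\omega}}\qquad\text{as }t\to\infty .$$

Assumption 2 holds for tanh, sigmoid, softplus and SiLU with $\omega=1$, and for GELU with $\omega=2$. Both assumptions are in force throughout. When we vary weights or inputs, Assumption 1 defines the labels. Appendix A.3 discusses prescribed labels.

Put $\zeta=\Delta x_i$. Up to a factor $1/m!$, the degree-$m$ Taylor term of $f_{W+\Delta}(x_i)$ is
$$G_{i,m}(\zeta)=\sum_{j=1}^N a_j\,\sigma^{(m)}(z_{ij})\,\zeta_j^m .$$

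**Definition.** A subspace $V$ of updates is *$k$-flat* if
$$G_{i,m}(\Delta x_i)=0\qquad\text{for all }\Delta\in V,\ i\in[n],\ 1\le m\le k. \tag{1}$$
The *price* $R_k$ is the smallest codimension of a $k$-flat subspace.

By Assumption 1, $\mathcal E$ is a sum of squared output changes. Hence $V$ is $k$-flat if and only if $\mathcal E(\Delta)=o(\|\Delta\|^{2k})$ as $\Delta\to0$ in $V$. In that case, Taylor's theorem and $\sum_j|\zeta_j|^{k+1}\le\|\zeta\|^{k+1}$ give, for every $\Delta\in V$,
$$\mathcal E(\Delta)\le\frac12\left(\frac{\|a\|_\infty\|\sigma^{(k+1)}\|_\infty}{(k+1)!}\right)^{2}\Big(\max_i\|x_i\|\,\|\Delta\|\Big)^{2k+2}.$$
Thus $R_k$ is the least price of a guarantee of order $2k+2$ valid on the whole allocated subspace.

Since $\mathbf H=\frac1n\sum_i\nabla f_W(x_i)\nabla f_W(x_i)^\top$, the case $k=1$ of (1) is the null-forgetting constraint. So $R_1=\operatorname{rank}\mathbf H\le n$. The GPM subspace $\{\Delta:\Delta x_i=0\ \forall i\}$ is $k$-flat for all $k$, so $R_k\le nN$.

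## 4 The trade-off between OGD and GPM

### 4.1 Linearly independent inputs

Our first result holds at every width.

**Theorem 1 (Price of order $k$).** *Fix $k\ge1$, the head $a$, and linearly independent inputs $x_1,\dots,x_n$. For Lebesgue almost every $W$,*
$$R_k\ \ge\ n\left(N-\left\lfloor\frac{N-1}{k}\right\rfloor\right)\ >\ \Big(1-\frac1k\Big)nN .$$

The middle expression is the price of OGD when $k=1$, and the price of GPM when $k\ge N$. For $N\ge2$ it gives $R_2>R_1$, so the exponent $4$ for OGD is exact.

The intuition comes from additive combinatorics. Suppose the preactivations of one example may move in a space of dimension $e$. Coordinatewise products of up to $k$ vectors from this space behave like a $k$-fold sumset, and they span at least $ke$ dimensions. Equation (1) requires these products to fit in a hyperplane.

### 4.2 More examples than input dimensions

When $n>d$, the constraints from different examples may overlap. An algorithm that knows all the inputs could try to align them and so pay less. Our second result shows that it gains almost nothing when $N\ll d$.

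**Theorem 2 (Capacity).** *For every $\varepsilon>0$ there is $d_0$ with the following property. Let $d\ge d_0$, $k\ge2$ and $n\ge1$. Fix $a$ and any $W$ of rank $N$. For almost every $(x_1,\dots,x_n)$, every $k$-flat subspace $V$ satisfies*
$$\dim V\ \le\ N\Big(d-\Big(1-\frac1k\Big)n\Big)_+ +2N^2+\varepsilon Nd .$$

For instance, take $1\ll N\ll d$ and $n=2d$. The kernel of $\mathbf H$ has dimension $(1-o(1))P$. Yet every subspace with forgetting $o(\delta^4)$ has dimension $o(P)$.

### 4.3 A matching construction

For each example, we divide the units into groups of $k$. The equations of degrees $2,\dots,k$ impose $k-1$ conditions on a group, which leaves one direction. The work lies in choosing the groups so that this direction is real.

**Theorem 3 (Construction).** *Fix $k\ge1$. There is a sequence $\eta_N\to0$, depending only on $k$ and $\sigma$, with the following property. Let the inputs satisfy $\frac12\le\|x_i\|\le2$, with $n$ and $d$ arbitrary. Let $a$ and $W$ have independent standard Gaussian entries. With probability at least $1-\eta_N$,*
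$$R_k\le\Big(1-\frac1k+\eta_N\Big)nN .$$

Rescaling $a$ does not change $R_k$, so the normalisation of the head is immaterial. Together, the three theorems determine the trainable fraction.

**Corollary 1 (Optimal trade-off).** *Fix $k\ge1$. Let $a,W$ be Gaussian as above, and independently draw $x_i\sim\mathcal N(0,I_d/d)$. Let $N,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. If $\alpha\le1$ or $N=o(d)$, then*
$$\frac{P-R_k}{P}\ \longrightarrow\ \Big(1-\Big(1-\frac1k\Big)\alpha\Big)_+\qquad\text{in probability.}$$

### 4.4 Deep networks

Now let $f(x)=a^\top\sigma(W_L\cdots\sigma(W_1x))$ have hidden widths $N_1,\dots,N_L$. A subspace of updates to $(W_1,\dots,W_L)$ is $k$-flat if the Taylor terms of degrees $1,\dots,k$ of all old outputs vanish on it. Such a subspace may couple the layers arbitrarily.

**Theorem 4 (Any depth).** *Fix linearly independent inputs $x_1,\dots,x_n$, and suppose $N_l\ge n+2$ for all $l$. For almost every $(W_1,\dots,W_L,a)$, every $k$-flat subspace has codimension at least*
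$$\Big(1-\frac1k\Big)\,n\sum_{l=1}^L(N_l-n-1).$$

GPM pays at most $n\sum_lN_l$. So when the widths are much larger than $n$, a fraction $1-1/k-o(1)$ of its price is necessary at every depth.

## 5 Conclusion

The null-forgetting constraint is the first level of a hierarchy that ends at GPM. In the regimes of Corollary 1, level $k$ costs a fraction $1-1/k$ of the neurons per example, until the network is exhausted. The Hessian rank measures used capacity at the first level only. At the second level the price is already larger by a factor of about half the width. The sharp capacity for $n>d$ at larger widths, and the sharp price in deep networks, remain open.

# Appendix

## A Proofs and further discussion

### A.1 Notation and formalism

We prove the lower bounds over $\mathbb C$. This suffices, because a form that vanishes on a real subspace also vanishes on its complexification.

Let $\gamma(z)=(\sigma'(z),\dots,\sigma^{(k)}(z))$, and let $\Gamma\subseteq\mathbb C^k$ be the Zariski closure of $\gamma(\mathbb R)$. It is irreducible, since the analytic functions on $\mathbb R$ form an integral domain.

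For $c=(c_1,\dots,c_N)\in(\mathbb C^k)^N$, call a subspace $\Lambda\subseteq\mathbb C^N$ *$c$-null* if
$$\sum_j a_j\,c_{j,m}\,\zeta_j^m=0\qquad\text{for all }\zeta\in\Lambda,\ 1\le m\le k.$$
Example $i$ has coefficients $c^i=(\gamma(z_{ij}))_{j\in[N]}$. If $V$ is $k$-flat, then the complexification of $Vx_i=\{\Delta x_i:\Delta\in V\}$ is $c^i$-null.

We use two standard facts.

**(F1)** The coefficients for which a system of forms vanishes on some subspace of a given dimension make up a Zariski closed set. This follows by projecting along the Grassmannian, which is projective. The closed set is defined over any algebraically closed field over which the system is defined.

**(F2)** The preimage of a Zariski closed set under a real analytic map on $\mathbb R^s$ is either all of $\mathbb R^s$ or a null set.

### A.2 Omitted proofs

#### A.2.1 Theorem 1

We start with the case where all coefficients are equal.

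**Lemma 1.** *Let $M\ge1$. If the power sums $\sum_j\zeta_j^m$, $1\le m\le k$, vanish on a subspace $\Lambda\subseteq\mathbb C^M$, then $k\dim\Lambda\le M-1$.*

**Proof.** Work in $\mathbb C^{\{0,\dots,M\}}$ with the coordinatewise product. For subspaces $S$ and $T$, write $ST$ for the span of their products. A *proper indicator* is the indicator vector of a nonempty proper subset of the coordinates. We need the following case of the linear Kneser theorem, and we recall its standard proof.

*Claim. If $S$ and $T$ contain the all-ones vector $\mathbf 1$, and $ST$ contains no proper indicator, then $\dim ST\ge\dim S+\dim T-1$.*

We induct on $\dim T$. The case $\dim T=1$ is trivial, so let $t\in T$ be nonconstant. If $ST\subseteq S$, then $S$ contains every polynomial in $t$, including the indicator of a level set of $t$. This is impossible, as $S\subseteq ST$.

The invertible elements of $S$ span $S$, because $\mathbf 1\in S$. Hence some invertible $s\in S$ has $sT\not\subseteq S$. Put
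$$S'=S+sT,\qquad T'=T\cap s^{-1}S.$$
Both contain $\mathbf 1$, and $S'T'\subseteq ST$. Moreover, $\dim T'<\dim T$ and $\dim S'+\dim T'=\dim S+\dim T$. The induction hypothesis proves the claim.

Now embed $\Lambda$ by setting $\zeta_0=0$, and let $A=\Lambda\oplus\mathbb C\mathbf 1$. Consider the functional
$$\phi(\zeta)=\sum_{j=1}^M\zeta_j-M\zeta_0 .$$
It vanishes on $\mathbf 1$. By polarisation, it vanishes on every product of between $1$ and $k$ elements of $\Lambda$. Therefore $A\subseteq A^2\subseteq\dots\subseteq A^k\subseteq\ker\phi$.

On a proper indicator, $\phi$ is positive if the subset omits $0$ and negative otherwise. So the claim applies to each product $A^{m-1}A$ with $2\le m\le k$. This gives $M\ge\dim A^k\ge k\dim\Lambda+1$. ∎

Next we transfer the bound to the coefficients of a network. For later use, we do so inside an arbitrary subspace.

**Lemma 2.** *Let $0\ne F\subseteq\mathbb C^N$. Let $B_F$ be the set of $c$ for which $F$ contains a $c$-null subspace of dimension $\lceil\dim F/k\rceil$. Then $B_F$ is Zariski closed and does not contain $\Gamma^N$. It is defined over any algebraically closed field over which $a$ and $F$ are defined.*

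**Proof.** Closedness and the field of definition follow from (F1). Suppose that $\Gamma^N\subseteq B_F$.

Fix $s\in(0,\infty)^N$. For large $t$, define $t_j>0$ by $\beta t_j^\omega=\beta t^\omega-\log s_j$. Then $t_j/t\to1$, and Assumption 2 gives
$$\frac{\sigma^{(m)}(-t_j)}{\sigma^{(m)}(-t)}\longrightarrow s_j\qquad(1\le m\le k).$$
Dividing the $m$-th equation by $\sigma^{(m)}(-t)$ does not affect membership in $B_F$. Since $B_F$ is closed, it contains the point with $c_{j,m}=s_j$ for all $j,m$. The positive orthant is Zariski dense, so the same holds for every $s\in\mathbb C^N$.

Choose $J\subseteq[N]$ such that the coordinate projection $F\to\mathbb C^J$ is an isomorphism. Take $s_j=1/a_j$ for $j\in J$, and $s_j=0$ otherwise. We obtain a subspace of $\mathbb C^J$, of dimension at least $|J|/k$, on which the first $k$ power sums vanish. This contradicts Lemma 1. ∎

**Proof of Theorem 1.** Each map $W\mapsto Wx_i$ is onto $\mathbb R^N$, and $\gamma(\mathbb R)^N$ is Zariski dense in $\Gamma^N$. By Lemma 2 and (F2), almost every $W$ has $c^i\notin B_{\mathbb C^N}$ for all $i$. Every $k$-flat $V$ then satisfies
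$$\dim Vx_i\le\lceil N/k\rceil-1=\lfloor(N-1)/k\rfloor .$$
The inputs are independent, so $\Delta\mapsto(\Delta x_i)_i$ is onto $(\mathbb R^N)^n$. Hence $\operatorname{codim}V\ge\sum_i(N-\dim Vx_i)$, which is the claimed bound. ∎

#### A.2.2 Theorem 2

The proof has two parts. Lemma 3 shows that the spaces $Vx_i$ cannot concentrate on a common subspace. Lemma 4 shows that such concentration is essentially the only way to save dimensions.

**Lemma 3.** *Fix $a$. For almost every $(z_{ij})\in\mathbb R^{n\times N}$, the following holds for all $c^i$-null subspaces $\Lambda_i$ and all subspaces $F\subseteq\mathbb C^N$:*
$$\sum_{i=1}^n\dim(F\cap\Lambda_i)\le\frac{n\dim F}{k}+\frac{N^2}{4}.$$

**Proof.** Let $g=\dim\Gamma$. Let $K_0\subset\mathbb C$ be a countable algebraically closed field over which $a$ and $\Gamma$ are defined. Only countably many proper closed subsets of $\Gamma^{nN}$ are defined over $K_0$. By (F2), for almost every $(z_{ij})$ the tuple $(\gamma(z_{ij}))_{i,j}$ avoids all of them. It then has transcendence degree $gnN$ over $K_0$. Fix such a tuple.

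Given $F$, adjoin to $K_0$ the entries of its reduced row echelon basis, and let $K$ be the algebraic closure of the result. Its transcendence degree over $K_0$ is at most $\dim F\,(N-\dim F)\le N^2/4$. So our tuple has transcendence degree at least $gnN-N^2/4$ over $K$.

Adjoin the points $\gamma(z_{ij})$ to $K$ one at a time. Each raises the transcendence degree by at most $g$. Call $(i,j)$ *good* if the increase equals $g$. At most $N^2/4$ pairs are not good.

Let $J_i=\{j:(i,j)\text{ is good}\}$. Omitting earlier points cannot reduce an increase, so $(\gamma(z_{ij}))_{j\in J_i}$ has transcendence degree $g|J_i|$ over $K$. It therefore lies in no proper closed subset of the irreducible variety $\Gamma^{J_i}$ that is defined over $K$.

View $\mathbb C^{J_i}$ as a coordinate subspace. The space $F\cap\mathbb C^{J_i}$ is defined over $K$. If it is nonzero, apply Lemma 2 to it and to the units in $J_i$. In either case,
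$$\dim(F\cap\Lambda_i\cap\mathbb C^{J_i})\le\dim F/k .$$
Thus $\dim(F\cap\Lambda_i)\le\dim F/k+N-|J_i|$. Summing over $i$ proves the lemma. ∎

A *configuration* is a finite-dimensional complex space $E$ together with subspaces $\Lambda_1,\dots,\Lambda_n$. For vectors $u_1,\dots,u_n\in\mathbb C^p$ and a subspace $F\subseteq E$, put
$$\mathcal K(E)=\{\Delta\in\operatorname{Hom}(\mathbb C^p,E):\Delta u_i\in\Lambda_i\ \forall i\},$$
$$\chi(F)=(p-n)\dim F+\sum_i\dim(F\cap\Lambda_i).$$
The number $\chi(F)$ counts unknowns minus equations for maps into $F$.

**Lemma 4.** *Let $\varepsilon>0$, let $p$ be sufficiently large in terms of $\varepsilon$, and let $p\le n\le4p$. For almost every $(u_i)\in(\mathbb R^p)^n$, every configuration satisfies*
$$\dim\mathcal K(E)\le\max_{F\subseteq E}\chi(F)+\varepsilon p\dim E .$$

**Proof.**

*Step 1: reduction to stable configurations.* For $F\neq0$, put $\mu(F)=\chi(F)/\dim F$. Call $E\ne 0$ *stable* if $\mu(F)<\mu(E)$ whenever $0\ne F\subsetneq E$. We claim that it suffices to prove
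$$\dim\mathcal K(E)\le\chi(E)_++\varepsilon p\dim E \tag{2}$$
for stable $E$.

To deduce the lemma, induct on $\dim E$. Choose $F\neq0$ that maximises $\mu$ and has least dimension among the maximisers. With the subspaces $F\cap\Lambda_i$, it is stable. Give $E/F$ the subspaces $(\Lambda_i+F)/F$. Then
$$\dim\mathcal K(E)\le\dim\mathcal K(F)+\dim\mathcal K(E/F),$$
and $\chi(G)=\chi(F)+\chi(G/F)$ for every $G\supseteq F$. By (2) and induction, some $G\supseteq F$ satisfies
$$\dim\mathcal K(E)\le\chi(F)_++\chi(G/F)+\varepsilon p\dim E.$$
If $\chi(F)\ge0$, the first two terms sum to $\chi(G)$. Otherwise $\chi(G)\le\mu(F)\dim G\le\chi(F)$, and their sum is at most $0=\chi(0)$.

*Step 2: balancing.* We use the Kempf–Ness theorem for subspace configurations (Kempf and Ness, 1979; Hu, 2005). It states that a stable configuration admits a Hermitian inner product in which the orthogonal projections onto the $\Lambda_i$ sum to a multiple of the identity.

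Let $\Pi_i$ be the orthogonal projection onto $\Lambda_i^\perp$. Then
$$\sum_i\Pi_i=\lambda p\,I\qquad\text{for some }\lambda\in[0,4]. \tag{3}$$
Call any configuration satisfying (3) *balanced*. Taking traces gives $\chi(E)=(1-\lambda)p\dim E$. For real $u_i$, the space $\mathcal K(E)$ is the kernel of the positive semidefinite operator
$$T=\sum_i\Pi_i\otimes u_iu_i^\top\quad\text{on }E\otimes\mathbb C^p .$$

*Step 3: one choice of $(u_i)$ that works for all balanced configurations.* Put $r=\log^2p$. Choose a bipartite graph between examples $i\in[n]$ and coordinates $s\in[p]$ with three properties:

- (a) All degrees are at most $8r$.
- (b) The biadjacency matrix is within $o(r)$, in operator norm, of the constant matrix with entries $r/p$.
- (c) There are at most $\sqrt p$ cycles of length at most $\sqrt{\log p}$.

A random graph with edge probability $r/p$ has these properties with probability tending to one. Property (a) follows from Chernoff's bound. Property (b) follows from the matrix Bernstein inequality (Tropp, 2012), which gives the bound $O(\sqrt{r\log p}+\log p)$. For (c), the expected number of cycles of length $\ell$ is at most $(2r)^\ell$.

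Let $u_i^\star$ be $r^{-1/2}$ times the indicator of the neighbours of $i$. Let $\tau$ be the normalised trace on $E$. For fixed $q\ge1$, the $q$-th moment of the spectral distribution of $T$ is
$$m_q=\frac1{p\,r^q}\sum_{s_1i_1s_2\cdots s_qi_qs_1}\tau(\Pi_{i_1}\cdots\Pi_{i_q}),$$
where the sum runs over closed walks in the graph. Each summand has modulus at most one. All error terms below are uniform over balanced configurations of every dimension.

By (a) and (c), at most $\sqrt p\,r^{O(q)}$ walks have an edge set containing a cycle. By (a), $O_q(pr^{q-1})$ walks trace a tree with fewer than $q$ edges. These two classes contribute $o(1)$.

Each remaining walk is the contour of a unique rooted plane tree with $q$ edges, mapped injectively into the graph with its root at a coordinate. We may include the non-injective homomorphisms of these trees too, because their contours belong to the two negligible classes.

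Fix one plane tree. For a vertex $v$ with ordered children $v_1,\dots,v_h$, define recursively
$$M_v(s)=\prod_{b=1}^h\Big(\frac1r\sum_{i\sim s}M_{v_b}(i)\Big)\qquad\text{at even depth},$$
$$M_v(i)=\Pi_i\prod_{b=1}^h\Big[\Big(\frac1r\sum_{s\sim i}M_{v_b}(s)\Big)\Pi_i\Big]\qquad\text{at odd depth}.$$
Empty products equal $I$. The tree contributes $\frac1p\sum_s\tau(M_{\rm root}(s))$ to $m_q$. By (a), all these matrices have operator norm $O_q(1)$.

Write $M\approx M'$ if the average of $\tau((M-M')^*(M-M'))$ over the relevant side of the graph is $o(1)$. This relation is preserved by products with bounded matrices. Operator norm bounds also apply to vectors with entries in a Hilbert space. So, for bounded $M$, property (b) gives
$$\frac1r\sum_{i\sim s}M(i)\approx\frac1p\sum_iM(i),\qquad \frac1r\sum_{s\sim i}M(s)\approx\frac1p\sum_sM(s).$$

Let $\ell(v)$ be the number of odd-depth vertices among $v$ and its descendants. Using (3) and $\Pi_i^2=\Pi_i$, induction from the leaves gives
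$$M_v(s)\approx\lambda^{\ell(v)}I\ \text{ at even depth},\qquad M_v(i)\approx\lambda^{\ell(v)-1}\Pi_i\ \text{ at odd depth}.$$
Consequently,
$$m_q=\sum_{\text{trees}}\lambda^{\ell({\rm root})}+o(1)=\sum_{j=1}^q\frac1q\binom qj\binom q{j-1}\lambda^j+o(1).$$
This is the usual tree count for the moments of the Marchenko–Pastur law (Bai and Silverstein, 2010, Chapter 3). In this normalisation the law has mean $\lambda$, compact support, and mass $(1-\lambda)_+$ at zero.

Suppose that (2) failed at $u^\star$ for a sequence of balanced configurations with $p\to\infty$. Their spectral distributions would have mass greater than $(1-\lambda)_++\varepsilon$ at zero. Pass to a subsequence on which $\lambda$ converges. Convergence of moments then gives weak convergence, contradicting the portmanteau theorem for the closed set $\{0\}$. So, for large $p$, inequality (2) holds at $u^\star$ for every balanced configuration.

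*Step 4: from one choice to almost every choice.* Fix $E$ with an inner product, and fix the dimensions of the $\Lambda_i$. Let $\mathcal B\subseteq(\mathbb C^p)^n$ be the set of $u$ at which some stable configuration with these dimensions violates (2). It is constructible, by Chevalley's theorem.

Suppose that points of $\mathcal B$ converge to $u^\star$. By Step 2, a linear change of coordinates makes each violating configuration balanced for the fixed inner product. Pass to a subsequence on which the projections converge. The limit is balanced. Kernel dimension cannot decrease in the limit, so the limit violates (2) at $u^\star$. This contradicts Step 3.

The Euclidean and Zariski closures of a constructible set coincide. Hence $\mathcal B$ lies in a proper algebraic subset, and its real points form a null set. A countable union over all choices of dimensions completes the proof. ∎

**Proof of Theorem 2.** We first make three reductions.

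- If $N>d/2$, the bound is trivial.
- If $n\le d$, then almost all inputs are independent and have $c^i\notin B_{\mathbb C^N}$, since $W$ is onto. The argument for Theorem 1 gives the bound.
- If $n>2d$, keep only the first $2d$ examples. As $k\ge2$, the claimed bound is unchanged.

So assume $d<n\le2d$ and put $p=d-N\ge d/2$. Then $p\le n\le4p$.

Choose $U\in\mathbb R^{p\times d}$ such that $x\mapsto(Wx,Ux)$ is invertible, and put $u_i=Ux_i$. For almost all inputs, Lemma 3 holds for $(z_{ij})$ and Lemma 4 holds for $(u_i)$.

Let $V$ be $k$-flat, and let $\Lambda_i$ be the complexification of $Vx_i$. The updates of the form $\Delta'U$ have codimension $N^2$ in $\mathbb R^{N\times d}$. Those lying in $V$ satisfy $\Delta'u_i\in\Lambda_i$. By Lemmas 4 and 3, for some $F\subseteq\mathbb C^N$,
$$\dim V\le N^2+\chi(F)+\varepsilon pN\le\Big(p-\Big(1-\frac1k\Big)n\Big)\dim F+\frac54N^2+\varepsilon pN .$$
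Since $\dim F\le N$ and $p\le d$, the theorem follows. ∎

#### A.2.3 Theorem 3

The case $k=1$ follows from $R_1\le n$. Let $k\ge2$ and fix $\varepsilon\in(0,\frac12)$.

*Step 1: a real solution with nearly equal weights.* We find distinct nonzero reals $\xi_1,\dots,\xi_k$, and reals $b_l$ with $\big||b_l|-1\big|\le\varepsilon$, such that
$$\sum_{l=1}^k b_l\,\xi_l^m=0\qquad(2\le m\le k). \tag{4}$$
For any distinct nonzero nodes and any $s>0$, set
$$b_l=\frac{s}{\xi_l^2\prod_{l'\ne l}(\xi_l-\xi_{l'})}.$$
Then (4) holds. Indeed, its left side is $s$ times the coefficient of $t^{k-1}$ in the Lagrange interpolant of $t^{m-2}$.

Let $h=\lfloor k/2\rfloor$. For each $q\in[h]$, take the two nodes $q$ and $q+s/D_q$, where
$$D_q=q^{2+k-2h}\prod_{q'\in[h]\setminus\{q\}}(q-q')^2 .$$
If $k$ is odd, add the node $\sqrt s/h!$. Substitution shows that every $|b_l|$ tends to $1$ as $s\to0$. Fix $s$ sufficiently small.

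*Step 2: perturbation.* The Jacobian of (4) in $\xi$ is $(m\,b_l\xi_l^{m-1})_{m,l}$. It has rank $k-1$, by the Vandermonde determinant. By the implicit function theorem, there is $\rho>0$ with the following property. Whenever $|b_{l,m}-b_l|\le\rho$ for all $l,m$, the system
$$\sum_l b_{l,m}\,\zeta_l^m=0\qquad(2\le m\le k)$$
has a nonzero real solution.

*Step 3: grouping the units.* Split the units into $k$ batches of size $B=\lfloor N/k\rfloor$, ignoring any remainder. For example $i$, give unit $j$ in batch $l$ the *tag* $(a_j/b_l,\,z_{ij})$. Its law is within $O(\varepsilon)$ of the law of $(a_j,z_{ij})$ in total variation.

The zeros of each $\sigma^{(m)}$ are isolated, and $z_{ij}$ is a centred Gaussian with variance in $[\frac14,4]$. So there is a compact set $S\subset\mathbb R^2$, independent of the inputs, with two properties. It contains $(a_j,z_{ij})$ with probability at least $1-\varepsilon$. The functions $g_m(t,z)=t\,\sigma^{(m)}(z)$, $2\le m\le k$, have no zero on it.

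Partition $S$ into finitely many cells, so that on each cell the ratio of any two values of each $g_m$ is within $\rho/2$ of $1$.

A *group* consists of $k$ units, one from each batch, whose tags lie in the same cell. For its unit $j$ from batch $l$, the coefficient $a_j\sigma^{(m)}(z_{ij})$ equals $b_l$ times the value of $g_m$ at the tag. Divide $G_{i,m}$ by one value of $g_m$ on the cell, and apply Step 2. We obtain a nonzero real vector, supported on the group, at which $G_{i,2},\dots,G_{i,k}$ vanish.

The number of disjoint groups available in a cell is the least of its $k$ batch counts. Each count has standard deviation at most $\sqrt B$. Together with the total variation bound, this shows that the expected total number of disjoint groups is at least
$$(1-O_k(\varepsilon))B-O_{k,\sigma,\varepsilon}(\sqrt B).$$

*Step 4: the subspace.* The group vectors have disjoint supports, so $G_{i,2},\dots,G_{i,k}$ vanish on their span. Intersect that span with $\ker G_{i,1}$, losing at most one dimension, and call the result $\Lambda_i$.

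The deficits $N/k-\dim\Lambda_i$ are nonnegative. Letting $\varepsilon\to0$ slowly with $N$, their expectations are at most $\eta_N^2N$ for some $\eta_N\to0$. By Markov's inequality, their sum is at most $\eta_NnN$ with probability at least $1-\eta_N$.

The subspace $\{\Delta:\Delta x_i\in\Lambda_i\ \forall i\}$ is $k$-flat and has codimension at most $\sum_i(N-\dim\Lambda_i)$. This proves the theorem. ∎

#### A.2.4 Corollary 1

With probability tending to one, all input norms lie in $[\frac12,2]$. Theorem 3 then gives the lower bound on $(P-R_k)/P$. The upper bound is trivial for $k=1$. For $k\ge2$ and $\alpha\le1$, apply Theorem 1 to the first $\min(n,d)$ examples. For $k\ge2$ and $N=o(d)$, the matrix $W$ has rank $N$ almost surely, and Theorem 2 applies. ∎

#### A.2.5 Theorem 4

We degenerate the deep network to a shallow one. In layer $l$, designate $n$ *feature* units, one *carrier*, and $N_l-n-1$ *working* units. The input coordinates serve as the feature units of layer $0$. Let $M=\sum_l(N_l-n-1)$.

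Let $E$ be the coordinate subspace of weights that lead from feature units to working units of the next layer. The codimension of $V$ is at least the codimension of $V\cap E$ in $E$. Restrict the Taylor forms of the outputs to $E$; their coefficients are analytic in the parameters. By (F1) and (F2), it suffices to find one parameter value at which these forms vanish on no complex subspace of codimension below $(1-1/k)nM$.

Let feature and working units receive nonzero weights only from the preceding feature units. If the $n$ examples have independent feature vectors in one layer, their preactivations in the next layer can be prescribed freely. The range of $\sigma$ contains an interval, so we can keep the feature vectors independent in every layer.

Choose the working preactivations $z_{ij}$ so that $(\gamma(z_{ij}))_j\notin B_{\mathbb C^M}$ for every $i$. This is possible by Lemma 2, with all head weights equal to $1$. An update in $E$ changes these preactivations by $\zeta_{ij}$, and the map from $E$ to $(\zeta_{ij})\in\mathbb R^{n\times M}$ is linear and onto.

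Fix $z^\star$ with $\sigma'(z^\star)\ne0$, and let $\eta>0$. Set the remaining weights as follows.

- The carrier in layer $l\ge2$ receives weight $\eta$ from each preceding working unit, and weight $1/\sigma'(z^\star)$ from the preceding carrier.
- Every carrier receives weights from the preceding feature units that make its preactivation equal to $z^\star$ on all examples.
- The head has weight $1$ on the last working units, weight $1/(\eta\sigma'(z^\star))$ on the last carrier, and weight $0$ elsewhere.

Let $\psi_{i,l}$ be the sum of $\sigma(z_{ij}+\zeta_{ij})-\sigma(z_{ij})$ over the working units in layers $1,\dots,l$. By induction, the preactivation of the carrier in layer $l+1$ changes by $\eta\psi_{i,l}+O(\eta^2)$. The output therefore changes by $\psi_{i,L}+O(\eta)$. These changes are jointly analytic in $\eta$ and the update, including at $\eta=0$. So the restricted Taylor forms converge to those of $\psi_{i,L}$ as $\eta\to0$.

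By the proof of Theorem 1, the limiting forms vanish on no complex subspace of codimension below $(1-1/k)nM$. By (F1) this is an open condition, so it also holds for small $\eta>0$. ∎

### A.3 Further discussion

**Equality in Theorem 1.** Suppose that $k\ge2$ divides $N$. Let $a$ consist of $N/k$ copies of the weights $(b_l)$ in (4). Set every $z_{ij}$ equal to one point at which $\sigma'',\dots,\sigma^{(k)}$ are nonzero. Steps 2 and 4 of Appendix A.2.3 give $\dim\Lambda_i\ge N/k-1$ throughout a neighbourhood of these parameters. So the first inequality in Theorem 1 is an equality almost everywhere on a nonempty open set.

**Prescribed labels.** For fixed labels, the interpolating weights form a null set, so Theorem 1 does not apply to them directly. Call an interpolant *regular* if each output has nonzero gradient. Near a regular interpolant, the equation $f_W(x_i)=y_i$ determines one coordinate of $Wx_i$ from the other $N-1$. Applying Lemma 2 to those $N-1$ units gives $\dim Vx_i\le1+(N-1)/k$ almost everywhere. Hence, for independent inputs and any labels,
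$$R_k\ge(1-1/k)\,n(N-1)$$
at almost every regular interpolant, with respect to surface measure.

**Scope.** The lower bounds extend to networks with several outputs, by considering one of them. The construction is for a single output. For $\alpha>1$ and unrestricted width, our results only place the trainable fraction asymptotically between $(1-(1-1/k)\alpha)_+$ and $1/k$. Finally, the lower bounds concern the order of forgetting. They do not rule out cheaper subspaces on which a low-order term is small but nonzero.
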